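# A Short Consistency Proof for the Computable Plug-In Estimator of Minimum Volume Sets

Claude

*Autonomous unpublished manuscript*

A minimum volume set can be estimated by cutting a kernel density estimate at a sample quantile of its own fitted values. Park, Huang, and Ding proved in 2010 that this estimator, proposed by Hyndman, is consistent in coverage and in volume. We give a short, self-contained proof of their theorem. One application of Chebyshev's inequality, with one observation left out, replaces the uniform convergence theory behind earlier arguments. The proof needs a bounded integrable kernel, a continuous density that vanishes at infinity and has a contour of volume zero at the target level, and nonrandom bandwidths with $h_n\to0$ and $nh_n^d\to\infty$. All of these conditions follow from those of the original theorem.

*Subject classifications:* minimum volume sets; density level sets; novelty detection; consistency; leave-one-out argument.

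## 1. Introduction

A novelty detector learns a region from records of normal operation and raises an alarm when a new observation falls outside it. The region should hold a prescribed probability $\alpha$, so that false alarms are controlled, and it should be small, so that anomalies are seldom accepted. These requirements lead to the minimum volume (MV) set, which under mild conditions is a level set of the density $f$. Hyndman (1996) proposed estimating it by a level set of a density estimate $\hat f_n$, with the level chosen to retain a fraction $\alpha$ of the sample. The difficulty in analyzing this rule is that the same observations determine both $\hat f_n$ and the level.

Earlier analyses follow two routes. The first passes through the estimator whose level is found by integrating $\hat f_n$. Park et al. (2010, Theorem 1) prove consistency by comparing Hyndman's estimator with that one, for which they rely on Cadre (2006). Cadre's analysis is aimed at exact rates, and its tools include a uniform convergence theorem from Pollard (1984) and normal approximations.

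The second route, the shortest previously known to us, treats the sample quantile directly. If $\sup|\hat f_n-f|$ is small, then each level set of $\hat f_n$ lies between two nearby level sets of $f$. This controls first the estimated level and then the estimated set. Cadre et al. (2013) and Lei et al. (2011, Theorems 7 and 8) take this route and also obtain rates. The comparison of level sets is easy. The substantial work lies in the uniform convergence of $\hat f_n$, which is obtained from exponential inequalities and covering arguments (e.g., Giné and Guillou 2002).

Uniform convergence is known to be avoidable in related problems. For a level fixed in advance, Cuevas et al. (2006) work with integrated errors, and Rigollet and Vert (2009) integrate pointwise deviation bounds. Split conformal methods remove the dependence by choosing the level from a separate sample; see Ohn (2026), who also studies integrated errors. Neither setting is that of Hyndman's estimator.

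The purpose of this paper is to prove the theorem of Park et al. (2010) without uniform convergence. We keep the comparison of level sets from the second route, but allow it to fail on an exceptional set. That set need only have small volume and contain a small fraction of the sample. After one observation is left out, a single variance integral gives both properties. The bias and variance calculations are classical (Rosenblatt 1956, Parzen 1962). Leaving out an observation is familiar from cross-validation, and the small influence of one observation on $\hat f_n$ also underlies the sandwiching lemma of Lei et al. (2011). Our contribution is to show that these elementary facts suffice for the whole theorem.

In §2, we define the estimator and state the result. The complete proof is in §3, and §4 concludes.

## 2. Minimum Volume Set Estimation

Let $x_1,\dots,x_n$ be independent observations with density $f$ on $\mathbb R^d$, and fix $\alpha\in(0,1)$. We write $\lambda$ for Lebesgue measure, $\Delta$ for symmetric difference, $\|\cdot\|_\infty$ for the supremum norm, and

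$$P(A)=\int_A f(x)\,dx,\qquad P_n(A)=\frac1n\sum_{i=1}^n 1_A(x_i).$$

The symbols $\Pr$ and $E$ refer to the randomness of the sample.

### 2.1. The Plug-In Estimator

Put $A_y=\{x: f(x)\ge y\}$. On $(0,\infty)$, the function $y\mapsto P(A_y)$ is nonincreasing and left-continuous, with limits $1$ at zero and $0$ at infinity. Hence

$$y^*=\max\{y>0: P(A_y)\ge\alpha\}\tag{1}$$

exists. The set to be estimated is $MVC(\alpha;f)=A_{y^*}$.

For a kernel $K$ and a nonrandom bandwidth $h_n>0$, let

$$\hat f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-x_i}{h_n}\Big),\qquad \hat A_{n,y}=\{x:\hat f_n(x)\ge y\}.$$

The largest $y$ with $P_n(\hat A_{n,y})\ge\alpha$ is the $\lceil n\alpha\rceil$th largest of the values $\hat f_n(x_1),\dots,\hat f_n(x_n)$. Park et al. (2010) describe the level both by this maximization and as the $\lfloor n(1-\alpha)\rfloor$th smallest value, which is one rank lower. To cover both descriptions, we take any nonrandom integers $m_n\in\{1,\dots,n\}$ with $m_n/n\to\alpha$ and let $z_n$ be the $m_n$th largest value. With or without ties,

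$$z_n\ge y\iff P_n(\hat A_{n,y})\ge m_n/n.\tag{2}$$

The computable plug-in estimator is $MVC(\alpha;\hat f_n,P_n)=\hat A_{n,z_n}$.

### 2.2. Consistency of the Estimator

We use one condition on the kernel and two on the density.

**Assumption 1.** *The kernel $K$ is a bounded, integrable Borel function with $\int K=1$.*

**Assumption 2.** *The density $f$ is continuous and vanishes at infinity.*

**Assumption 3.** *The contour $\{x:f(x)=y^*\}$ has Lebesgue measure zero.*

Assumption 2 makes $f$ bounded and uniformly continuous.

**Theorem 1.** *Under Assumptions 1–3, if $h_n\to0$ and $nh_n^d\to\infty$, then*

$$\int_{MVC(\alpha;\hat f_n,P_n)}f(x)\,dx\to\alpha\quad\text{in probability},\tag{3}$$

$$\lambda\{MVC(\alpha;\hat f_n,P_n)\,\Delta\,MVC(\alpha;f)\}\to0\quad\text{in probability}.\tag{4}$$

By (3), the false alarm rate approaches $1-\alpha$. By (4), the region where the estimated and ideal detectors disagree has vanishing volume. The original theorem is a special case.

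**Corollary 1 (Park et al. 2010, Theorem 1).** *The limits (3) and (4) hold under the following conditions:*

1. *The kernel $K$, with $\int K=1$, is continuously differentiable, compactly supported, and a monotone function of $\|x\|$.*
2. *The density $f$ is twice continuously differentiable and vanishes at infinity.*
3. *For every $t$ in an open interval $\Theta\subset(0,\sup f)$ containing $y^*$, we have $\inf_{f^{-1}(\{t\})}\|\nabla f\|>0$.*
4. *The bandwidths satisfy $nh_n^{d+4}(\log n)^2\to0$ and $nh_n^{d+2}/\log n\to\infty$.*

**Remark 1 (Kernels and Bandwidths).** Assumption 1 admits both kernels used in the experiments of Park et al. (2010): the Gaussian kernel, whose support is not compact, and its truncation to a cube, which is not continuous. For $h_n=n^{-s}$, Theorem 1 allows $0<s<1/d$, whereas condition 4 requires $1/(d+4)<s<1/(d+2)$.

**Remark 2 (Uniform Convergence Can Fail).** Theorem 1 covers cases in which $\hat f_n$ is not uniformly consistent. The following example is not used in the proof. Let $K$ be the indicator of $(-1/2,1/2)^d$, and let $nh_n^d=\sqrt{\log n}$. Inside a fixed cube on which $f\ge c>0$, place on the order of $h_n^{-d}$ disjoint axis-parallel cubes of side $h_n$. Let $N$ count those containing no observation. Each is empty with probability at least $(1-\|f\|_\infty h_n^d)^n=e^{-O(\sqrt{\log n})}$, so $EN\to\infty$. These events are pairwise negatively correlated, since $1-p-q\le(1-p)(1-q)$. Thus $\operatorname{Var}N\le EN$, and $\Pr(N=0)\le1/EN\to0$. Because $\hat f_n$ vanishes at the center of an empty cube, $\Pr(\|\hat f_n-f\|_\infty\ge c)\to1$.

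## 3. Proof of Consistency

### 3.1. The Exceptional Set

We first show that the set where $\hat f_n$ is inaccurate has little volume and holds a small fraction of the sample.

**Lemma 1.** *Let Assumptions 1 and 2 hold, with $h_n\to0$ and $nh_n^d\to\infty$. For fixed $\epsilon>0$, put $B_n=\{x:|\hat f_n(x)-f(x)|>\epsilon\}$. Then $\lambda(B_n)$ and $P_n(B_n)$ tend to zero in mean, and hence in probability.*

**Proof.** Leave out the first observation and set

$$g_n(x)=\frac1{nh_n^d}\sum_{i=2}^nK\Big(\frac{x-x_i}{h_n}\Big),\qquad\text{so that}\qquad Eg_n(x)=\frac{n-1}{n}\int K(u)f(x-h_nu)\,du.$$

If $\omega$ denotes the modulus of continuity of $f$, then for every $x$,

$$|\hat f_n(x)-g_n(x)|+|Eg_n(x)-f(x)|\le\frac{\|K\|_\infty}{nh_n^d}+\frac{\|f\|_\infty}{n}+\int|K(u)|\,\omega(h_n\|u\|)\,du.$$

The right side depends on neither $x$ nor the sample, and it tends to zero by dominated convergence. For all large $n$, therefore,

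$$B_n\subset C_n:=\{x:|g_n(x)-Eg_n(x)|>\epsilon/2\}.$$

By Fubini's theorem and Chebyshev's inequality,

$$E\lambda(C_n)\le\frac4{\epsilon^2}\int\operatorname{Var}g_n(x)\,dx\le\frac4{\epsilon^2nh_n^{2d}}\,E\int K^2\Big(\frac{x-x_2}{h_n}\Big)dx=\frac{4\int K^2}{\epsilon^2nh_n^d}\to0.\tag{5}$$

This proves the claim for $\lambda(B_n)$. Next, $B_n$ is symmetric in the observations, while $C_n$ depends only on $x_2,\dots,x_n$. Hence, for large $n$,

$$EP_n(B_n)=\Pr(x_1\in B_n)\le\Pr(x_1\in C_n)=E\int_{C_n}f(x)\,dx\le\|f\|_\infty\,E\lambda(C_n)\to0.\tag{6}$$

This proves the claim for $P_n(B_n)$. ∎

### 3.2. Convergence of the Level and the Set

**Proof of Theorem 1.** Fix $0<\epsilon<y^*/4$, and let $B_n$ be as in Lemma 1. We have

$$P(A_{y^*+\epsilon})<\alpha<P(A_{y^*-\epsilon}).\tag{7}$$

The first inequality is the maximality of $y^*$ in (1). For the second, $P(A_{y^*})\ge\alpha$, and the open set $\{y^*-\epsilon<f<y^*\}$ is nonempty by the intermediate value theorem, so it carries additional positive probability.

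*The level.* Outside $B_n$, the functions $\hat f_n$ and $f$ differ by at most $\epsilon$. Thus

$$P_n(\hat A_{n,y^*+2\epsilon})\le P_n(A_{y^*+\epsilon})+P_n(B_n),$$

$$P_n(\hat A_{n,y^*-2\epsilon})\ge P_n(A_{y^*-\epsilon})-P_n(B_n).$$

By Lemma 1 and the weak law of large numbers, the right sides converge in probability to $P(A_{y^*+\epsilon})$ and $P(A_{y^*-\epsilon})$, respectively. Since $m_n/n\to\alpha$, it follows from (7) and (2) that

$$\Pr(|z_n-y^*|\le2\epsilon)\to1.\tag{8}$$

*The volume.* On the event in (8), consider a point $x\notin B_n$. It belongs to both $\hat A_{n,z_n}$ and $A_{y^*}$ if $f(x)>y^*+3\epsilon$, and to neither if $f(x)<y^*-3\epsilon$. So, with probability tending to one,

$$\lambda(\hat A_{n,z_n}\Delta A_{y^*})\le\lambda(B_n)+\lambda\{|f-y^*|\le3\epsilon\}.$$

The first term tends to zero in probability by Lemma 1. The set in the second term is nonrandom and lies in $A_{y^*/4}$, whose volume is at most $4/y^*$. As $\epsilon\downarrow0$, the second term therefore decreases to $\lambda\{f=y^*\}=0$. Since $\epsilon$ can be chosen arbitrarily small, (4) follows.

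*The coverage.* By (1), Assumption 3, and (7),

$$\alpha\le P(A_{y^*})=P\{f>y^*\}=\lim_{\epsilon\downarrow0}P(A_{y^*+\epsilon})\le\alpha.$$

Hence $|P(\hat A_{n,z_n})-\alpha|\le\|f\|_\infty\,\lambda(\hat A_{n,z_n}\Delta A_{y^*})$, and (3) follows from (4). ∎

### 3.3. The Original Conditions

**Proof of Corollary 1.** Conditions 1 and 2 imply Assumptions 1 and 2. The first limit in condition 4 forces $h_n\to0$, and the second then gives $nh_n^d\to\infty$.

By condition 3, the contour $\{f=y^*\}$ is the union of the Borel sets $\{f=y^*,\ \partial_jf\ne0\}$ for $j=1,\dots,d$. The $j$th set meets each line parallel to the $j$th axis in isolated points, and hence in a countable set. It has measure zero by Fubini's theorem. Thus Assumption 3 holds, and Theorem 1 applies. ∎

## 4. Conclusion

A sample quantile tolerates errors at a small fraction of the observations, and the volume of a set tolerates errors on a small region. The consistency of Hyndman's estimator therefore does not require the density estimate to be accurate everywhere. The variance bound (5) controls the volume of the region where it is inaccurate, and the leave-one-out step (6) turns the same bound into control of the observations falling there. This yields the full theorem of Park et al. (2010) under weaker conditions. Like that theorem, ours concerns convergence in probability with nonrandom bandwidths. For rates under additional regularity, see Cadre et al. (2013) and Lei et al. (2011).
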